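# A short proof of the Zou–Xu–Chang bounds for ERM with stationary V-geometrically ergodic Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract** Zou, Xu and Chang bounded the generalization error of Empirical Risk Minimization (ERM) with a bounded loss when the samples form a stationary V-geometrically ergodic Markov chain. Their results rest on a Hoeffding-type inequality in which the sample size $m$ is replaced by an effective size of order $\sqrt m$. Its proof passes to β-mixing, splits the sample into interlaced subsamples, compares each with an independent sequence, and applies Hoeffding's lemma. We give a proof that needs none of these four steps: it is a single induction on time, based on the inequality $e^{-x}\ge 1-x$. It works under the same hypotheses and gives twice the exponent. For Lipschitz losses, the uniform convergence and excess risk bounds then follow under the same covering number assumption.

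## 1 Introduction

The ERM algorithm generalizes well when empirical risks are uniformly close to expected risks. For independent and identically distributed (i.i.d.) samples, this closeness follows from Hoeffding's inequality [10] and a covering argument [4]. The covering argument does not use independence, so for dependent samples the work lies in replacing Hoeffding's inequality.

The usual approach is to split the sample. Hoeffding [10] treated dependence of finite range by dividing the indices into residue classes and recombining the classes by convexity. Yu [17] used nearly independent blocks for mixing sequences. Modha and Masry [14] and Vidyasagar [16] adapted the residue class method to mixing observations, and Chung et al. [3] applied it to finite Markov chains. Agarwal and Duchi [1] applied the Hoeffding–Azuma inequality to interlaced martingales.

Other methods are available under other assumptions. Glynn and Ormoneit [9] considered uniformly ergodic chains. Fan et al. [7] proved a sharp inequality for chains with an $L^2$ spectral gap, and Kachaiev [12] recently gave a short proof of it. A geometrically ergodic chain need not have such a gap [13], and the following standard example shows that it need not be uniformly ergodic.

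*Example 1* Let $\pi(j)=2^{-j-1}$ on $\{0,1,2,\dots\}$. Consider the chain that moves from $j\ge1$ to $j-1$, and from $0$ to a state drawn from $\pi$. Then $\pi$ is invariant, and the chain started at $j$ has law $\pi$ after any $n\ge j+1$ steps. Its total variation distance from $\pi$ after $n$ steps is therefore at most $(2/3)^nV(j)$, where $V(j)=(3/2)^j$ has mean $2$ under $\pi$. The convergence is not uniform, since the distance equals $1/2$ when $j=n$.

For irreducible aperiodic geometrically ergodic chains, Dedecker and Gouëzel [5] obtained by coupling an exponent linear in the sample size, with a constant that is not explicit in the ergodicity parameters. For stationary V-geometrically ergodic chains and losses with values in $[0,M]$, Zou, Xu and Chang [18, Theorem 1] proved the explicit inequality

$$
\operatorname{Prob}\{|\mathcal E(f)-\mathcal E_m(f)|\ge\varepsilon\}\le 2(1+\gamma Be^{-2})\exp\Big\{-\frac{m^{(\beta)}\varepsilon^2}{2M^2}\Big\},\qquad 0<\varepsilon\le 3M, \tag{1}
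$$

in the notation of Sections 2 and 3. They used the residue class method of [16], and deduced their bounds for ERM from (1).

Our purpose is to prove (1) without splitting the sample. We follow one exponential $Y_n$ of the partial sums, centred slightly above the mean. Since the loss is nonnegative and bounded, the weight $Y_n$ multiplying the $n$th loss can be replaced by its value $k$ steps earlier, at the cost of a constant factor. The shifted centre pays for that factor. As a result, $E Y_n$ is at most a weighted average of $E Y_{n-1}$ and $E Y_{n-k}$, plus a very small error, and so it hardly grows.

This argument combines two known devices. Duchi et al. [6] and Agarwal and Duchi [1] replace a slowly varying iterate by its value one mixing time earlier and then condition on the past. Removing the terms that depend on a given nonnegative summand from an exponential is the idea behind Janson's inequality [11] and the size-bias bounds of Ghosh and Goldstein [8] and Arratia and Baxendale [2]. Induction on time is also an established way to prove moment inequalities without blocks; see Rio [15]. Our contribution is the resulting recursion (9), which we have not found in the literature, and the proof of (1) that it gives.

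Section 2 fixes the notation and assumptions. The results are stated in Section 3 and proved in Section 4. Section 5 contains concluding remarks.

## 2 Preliminaries

Let $\{z_i\}_{i\ge1}$ be a time-homogeneous Markov chain on a measurable space $\mathcal Z$, with $n$-step transition probabilities $P^n(\cdot|z)$ and invariant distribution $\pi$. For probability measures $Q_1,Q_2$ on $\mathcal Z$, write

$$\|Q_1-Q_2\|_{TV}=\sup_A|Q_1(A)-Q_2(A)|.$$

**Definition 1** ([16, 18]) The chain is *V-geometrically ergodic*, for a measurable function $V:\mathcal Z\to[1,\infty)$, if there are constants $\gamma,B<\infty$ and $0<\rho<1$ such that

$$
\|P^n(\cdot|z)-\pi\|_{TV}\le\gamma\rho^nV(z)\quad(z\in\mathcal Z,\ n\ge1),\qquad \int V\,d\pi\le B .
$$

*Remark 1* As in [18], the chain is assumed to be stationary, that is, $z_1$ has law $\pi$. Inequality (1) cannot hold for arbitrary starting points. In Example 1 with $z_1=m$, the indicator of $\{z\ne0\}$ has empirical mean $1$ over the first $m$ observations, while its mean under $\pi$ is $1/2$.

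In the learning problem $\mathcal Z=\mathcal X\times\mathcal Y$, the sample is $\mathbf z=(z_1,\dots,z_m)$, and $\mathcal H$ is a set of bounded real functions on $\mathcal X$. Given a loss $\ell(f,z)$, measurable in $z$, the expected and empirical risks are

$$
\mathcal E(f)=\int\ell(f,z)\,\pi(dz),\qquad \mathcal E_m(f)=\frac1m\sum_{i=1}^m\ell(f,z_i).
$$

We write $f_{\mathcal H}$ and $f_{\mathbf z}$ for minimizers over $\mathcal H$ of $\mathcal E$ and $\mathcal E_m$ respectively. As in [18], these are assumed to exist. The ERM algorithm returns $f_{\mathbf z}$.

**Definition 2** The *covering number* $\mathcal N(\mathcal H,\varepsilon)$ is the least number of balls of radius $\varepsilon$ in the norm $\|\cdot\|_\infty$, with centres in $\mathcal H$, that cover $\mathcal H$.

We use the following assumptions, in which $M,L,C_0,d,q$ are positive constants.

- **(A1)** $0\le\ell(f,z)\le M$ for all $f\in\mathcal H$ and $z\in\mathcal Z$.
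- **(A2)** $|\ell(f,z)-\ell(f',z)|\le L\|f-f'\|_\infty$ for all $f,f'\in\mathcal H$ and $z\in\mathcal Z$, and the covering numbers of $\mathcal H$ are finite.
- **(A3)** $\mathcal N(\mathcal H,\varepsilon)\le\exp\{C_0\varepsilon^{-2d/q}\}$ for all $\varepsilon>0$.

In [18], $\mathcal H$ lies in a ball of a Hölder space $C^q$ on a compact subset of $\mathbb R^d$. That hypothesis is used there only through (A3).

## 3 Main results

Throughout, put

$$
k=\left\lceil\Big(\frac{8m}{\ln(1/\rho)}\Big)^{1/2}\right\rceil,\qquad m^{(\beta)}=\Big\lfloor\frac mk\Big\rfloor,\qquad C_1=1+\gamma Be^{-4}.
$$

The integer $m^{(\beta)}$ is the effective number of observations of [18].

**Theorem 1** *Let $\{z_i\}$ be a stationary V-geometrically ergodic Markov chain, and assume (A1). Then for every $f\in\mathcal H$, $m\ge1$ and $\varepsilon>0$,*

$$
\operatorname{Prob}\{|\mathcal E(f)-\mathcal E_m(f)|\ge\varepsilon\}\le2C_1\exp\Big\{-\frac{m^{(\beta)}\varepsilon^2}{M^2}\Big\}. \tag{2}
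$$

*Each one-sided deviation satisfies the same bound without the factor $2$.*

*Remark 2* Inequality (2) implies (1), since its prefactor is no larger and its exponent is doubled. The gain in constants is incidental. The exponent in [18] could also be improved by applying Hoeffding's lemma on an interval of length $M$ instead of $2M$.

The covering argument of Cucker and Smale [4] turns Theorem 1 into a uniform bound, which implies [18, Theorem 2].

**Theorem 2** *Assume the hypotheses of Theorem 1 and (A2). Then for every $\varepsilon>0$,*

$$
\operatorname{Prob}\Big\{\sup_{f\in\mathcal H}|\mathcal E(f)-\mathcal E_m(f)|\ge\varepsilon\Big\}\le2C_1\,\mathcal N\Big(\mathcal H,\frac{\varepsilon}{4L}\Big)\exp\Big\{-\frac{m^{(\beta)}\varepsilon^2}{4M^2}\Big\}. \tag{3}
$$

*Each one-sided supremum satisfies the same bound without the factor $2$.*

For the ERM algorithm we obtain the following consequence.

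**Proposition 1** *Assume the hypotheses of Theorem 2 and (A3). Let $m^{(\beta)}\ge1$ and $0<\eta<1$, and set*

$$
\varepsilon(m,\eta)=\max\left\{4M\Big[\frac{\ln(C_1/\eta)}{m^{(\beta)}}\Big]^{1/2},\ 4\Big[\frac{C_0M^2L^{2d/q}}{m^{(\beta)}}\Big]^{q/(2q+2d)}\right\}.
$$

(i) *With probability at least $1-\eta$,*

$$\mathcal E(f_{\mathbf z})\le\mathcal E_m(f_{\mathbf z})+\varepsilon(m,\eta). \tag{4}$$

(ii) *With probability at least $1-2\eta$,*

$$\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\le\varepsilon(m,\eta)+M\sqrt{\frac{\ln(C_1/\eta)}{m^{(\beta)}}}. \tag{5}$$

*Remark 3* Since $m^{(\beta)}\to\infty$, part (ii) shows that $\mathcal E(f_{\mathbf z})\to\mathcal E(f_{\mathcal H})$ in probability, so ERM is consistent. Parts (i) and (ii) recover [18, (13)] and [18, (6)]. The bound [18, (5)] is stated without a capacity term, but the proof given there yields [18, (13)], and that is the form we claim.

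## 4 Proofs of main results

The only fact about the chain that we need is an immediate consequence of Definition 1.

**Lemma 1** *If $g:\mathcal Z\to[0,1]$ is measurable and $\mu=\int g\,d\pi$, then*

$$E[g(z_n)\mid z_j,\ j\le n-k]\le\mu+\gamma\rho^kV(z_{n-k}).$$

*Proof* By the Markov property the left-hand side is $\int g\,dQ$, where $Q=P^k(\cdot|z_{n-k})$. Moreover,

$$\int g\,dQ-\mu=\int_0^1\big[Q(g>u)-\pi(g>u)\big]\,du\le\|Q-\pi\|_{TV}.\qquad\square$$

*Proof of Theorem 1* Let $g$ be either $\ell(f,\cdot)/M$ or $1-\ell(f,\cdot)/M$. Put $\xi_n=g(z_n)\in[0,1]$, $\mu=\int g\,d\pi$, $t=\varepsilon/M$ and $r=m/k$. It suffices to prove that

$$
\operatorname{Prob}\Big\{\sum_{i=1}^m\xi_i\ge m(\mu+t)\Big\}\le C_1e^{-\lfloor r\rfloor t^2}. \tag{6}
$$

We may assume $r\ge1$ and $\mu+t\le1$, since otherwise (6) is trivial. We may also start the chain from $\pi$ at time $1-k$, as this does not change the law of the sample. Define

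$$
\nu=\mu+\frac t2,\qquad s=\frac{2t}{k},\qquad a=e^{2t(1-\nu)},\qquad Y_n=\exp\Big\{s\sum_{i=1}^n(\xi_i-\nu)\Big\},
$$

with $Y_n=1$ for $n\le0$. Note that $0<\nu<1$.

**Step 1** Let $1\le n\le m$. The inequality $e^{-x}\ge1-x$ gives $Y_{n-1}\ge(1+s\nu-s\xi_n)Y_n$. Also $Y_n\le aY_{n-k}$, because each step multiplies $Y$ by at most $e^{s(1-\nu)}=a^{1/k}$. Since $\xi_n\ge0$, these two facts give

$$
(1+s\nu)Y_n\le Y_{n-1}+sa\,\xi_nY_{n-k}. \tag{7}
$$

The same inequality $e^{-x}\ge 1-x$, together with $\nu(1-\nu)\le1/4$, gives

$$
\frac{\nu}{a}\ge\nu-2t\nu(1-\nu)\ge\nu-\frac t2=\mu. \tag{8}
$$

**Step 2** We have $aY_{n-k}\le e^{sk}e^{s(m-k)}\le e^{2r}$, and $\rho^k\le e^{-8r}$ by the definition of $k$. Since $Y_{n-k}$ is determined by the chain up to time $n-k$, Lemma 1 and (8) yield

$$
E[a\,\xi_nY_{n-k}]\le a\mu\,EY_{n-k}+e^{2r}\gamma\rho^k\,EV(z_{n-k})\le\nu\,EY_{n-k}+\gamma Be^{-6r}.
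$$

Taking expectations in (7), we obtain

$$
(1+s\nu)\,EY_n\le EY_{n-1}+s\nu\,EY_{n-k}+\delta,\qquad \delta=s\gamma Be^{-6r}. \tag{9}
$$

**Step 3** By (9), $EY_n\le\max\{EY_{n-1},EY_{n-k}\}+\delta$. Induction gives $EY_n\le1+n\delta$ for $0\le n\le m$. Since $sm\le2r\le e^{2r}$ and $r\ge1$,

$$EY_m\le1+\gamma Be^{-4r}\le C_1 .$$

The event in (6) is $\{Y_m\ge e^{smt/2}\}=\{Y_m\ge e^{rt^2}\}$. By Markov's inequality its probability is at most $C_1e^{-rt^2}$, which proves (6). $\square$

*Remark 4* The proof in [18] quotes three results: the β-mixing property of the chain (its Lemma 3), the comparison of a β-mixing law with a product law (its Lemma 1), and Hoeffding's lemma (its Lemma 2). It also partitions the indices into $k$ classes of possibly unequal sizes, recombines them by a weighted Jensen inequality, and chooses the exponential parameter subject to a constraint. None of these steps is used or reproved above, and neither is a martingale inequality or a coupling. The integer $k$ serves only as the delay in (9).

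*Proof of Theorem 2* Write $D(f)=\mathcal E(f)-\mathcal E_m(f)$. Let $f_1,\dots,f_N\in\mathcal H$ be the centres of a cover of radius $\varepsilon/(4L)$, where $N=\mathcal N(\mathcal H,\varepsilon/(4L))$. By (A2), $|D(f)-D(f')|\le2L\|f-f'\|_\infty$. As $\mathcal H$ is separable, the supremum of $D$ is measurable, and

$$\sup_{f\in\mathcal H}D(f)\le\max_{j\le N}D(f_j)+\frac\varepsilon2 .$$

Thus $\sup_f D(f)\ge\varepsilon$ forces $D(f_j)\ge\varepsilon/2$ for some $j$. By Theorem 1 and a union bound, this has probability at most $NC_1\exp\{-m^{(\beta)}\varepsilon^2/(4M^2)\}$. The same argument applies to $-D$, and adding the two bounds gives (3). $\square$

*Proof of Proposition 1* Put $\varepsilon=\varepsilon(m,\eta)$ and $A=m^{(\beta)}\varepsilon^2/(16M^2)$. The two terms in the definition of $\varepsilon(m,\eta)$ give

$$\ln(C_1/\eta)\le A,\qquad C_0(4L/\varepsilon)^{2d/q}\le A .$$

By (A3) and the one-sided form of Theorem 2,

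$$\operatorname{Prob}\Big\{\sup_{f\in\mathcal H}D(f)\ge\varepsilon\Big\}\le C_1e^{A-4A}\le\eta,$$

which proves (4). By the one-sided form of Theorem 1, the inequality $-D(f_{\mathcal H})\le M\sqrt{\ln(C_1/\eta)/m^{(\beta)}}$ also holds with probability at least $1-\eta$. Finally, $\mathcal E_m(f_{\mathbf z})\le\mathcal E_m(f_{\mathcal H})$ implies

$$\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\le D(f_{\mathbf z})-D(f_{\mathcal H}),$$

and (5) follows by a union bound. $\square$

## 5 Conclusions

For bounded losses and stationary V-geometrically ergodic samples, the concentration inequality of [18] follows from the single recursion (9). The proof uses the chain only through one conditional mean at lag $k$, and its other ingredients are $e^{-x}\ge1-x$, $x(1-x)\le1/4$ and Markov's inequality. Under (A2) and (A3), the uniform convergence bound, the excess risk bound and the consistency of ERM follow by the usual covering argument.

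We have kept the effective number of observations of [18], which is of order $\sqrt m$. It would be interesting to know whether an equally short argument gives an exponent linear in $m$, as in [5], with constants explicit in $\gamma$, $B$ and $\rho$.
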